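# A de Finetti theorem for copulas with totally positive Markov kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total positivity of the Markov kernel (MK-TP2) is a dependence property lying strictly between stochastic increasingness (SI) and total positivity of the density. We show that, for the copulas of an infinite exchangeable sequence, the gap above MK-TP2 closes once all dimensions are considered. These copulas are all MK-TP2 if and only if their measures are all multivariate totally positive, and this happens if and only if they come from a one-factor model with monotone likelihood ratio. No assumption is made on the de Finetti measure. The equivalence fails in every fixed dimension, and it fails if MK-TP2 is replaced by SI together with total positivity of the copula itself. An approximate version holds for margins of fixed size of high-dimensional exchangeable copulas. As an application, the Gumbel copulas, including independence and comonotonicity, are the only conditionally i.i.d. extreme value copulas that are MK-TP2 in every dimension.

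## 1 Introduction

Notions of positive dependence form a hierarchy, and total positivity of order 2 enters it three times. It can be imposed on a copula (TP2), on its Markov kernel (MK-TP2), or on its density (d-TP2). The last condition has a version that needs no density [5, 17], known as MTP2 or affiliation and denoted here by μ-TP2. Figure 1 shows the bivariate picture, in which no arrow can be reversed.

$$
\text{d-TP2}\ \Longrightarrow\ \mu\text{-TP2}\ \Longrightarrow\ \text{MK-TP2}\ \Longrightarrow\ \text{SI and TP2}
$$

*Figure 1: The upper part of the hierarchy of positive dependence.*

The MK-TP2 property appears in [4, 12] and was studied systematically by Fuchs and Tschimpke [10]. They proved that it is equivalent to SI for bivariate Archimedean copulas, and connected this with the exchangeable structure of that class. They also gave necessary conditions and sufficient conditions for bivariate extreme value copulas to be MK-TP2. Multivariate variants were introduced by Fuchs and Wang [11] and by Pramanik [19], with characterizations for particular classes such as Archimedean, binary and Gaussian distributions.

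We ask how much of the hierarchy collapses because of exchangeability alone. Let $X_1,X_2,\dots$ be exchangeable and uniformly distributed, and let $C_d$ be the copula of the first $d$ variables. This setting contains the Archimedean copulas with completely monotone generator, as well as factor copulas with a common link and any number of factors [16]. We call $C_d$ MK-TP2 if, for each $n<d$, the Markov kernel of $X_{n+1}$ given $X_1,\dots,X_n$ satisfies the inequality of [10] at componentwise ordered conditioning points.

Our main result, Theorem 4.5, states that the following are equivalent:

- every $C_d$ is MK-TP2;
- every $C_d$ is μ-TP2;
- the $X_i$ are i.i.d. given a single real factor, with monotone likelihood ratio in that factor.

Thus an inequality for conditional distribution functions forces an arbitrary de Finetti measure to live on a one-parameter family. If ties have probability zero, it also forces densities to exist (Corollary 4.6). Examples 3.3 and 3.4 show that neither the next weaker condition in Figure 1 nor any fixed dimension suffices.

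We then apply this to conditionally i.i.d. extreme value copulas, an infinite-dimensional class described by Mai [15]. Only the Gumbel copulas among them are MK-TP2 in every dimension (Theorem 5.1). The exchangeable Hüsler–Reiss and Galambos copulas are not even SI in high dimension (Proposition 5.2).

That a monotone likelihood ratio gives total positivity and monotone posteriors is classical [8, 14, 17]. Our contribution is the converse, starting from MK-TP2. The closest earlier representation theorem is due to Junker and Ellis [13]. For sequences that need not be exchangeable, they obtain a stochastically ordered one-factor model from conditional association and a condition of vanishing conditional dependence. Stochastic dominance between predictive distributions is studied in [2].

The proof combines three standard tools: the sequential quantile coupling (see [18]), Laplace's method, and isotonic regression [1]. The first two give an entropy inequality on the support of the de Finetti measure. Its case of equality shows that the support is closed under isotonic regression of likelihood ratios. Under MK-TP2, this is possible only if the likelihood ratios are already monotone.

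Section 2 fixes notation, and Section 3 contains the definitions and the two counterexamples. Section 4 treats conditionally i.i.d. copulas and Section 5 extreme value copulas. Two technical proofs are given in Section 6.

## 2 Notation and preliminaries

Let $\mathbb I=[0,1]$ and let $\lambda$ be Lebesgue measure. The measure of a copula $C$ is $\mu_C$. Vectors are ordered componentwise, and a *box* is a product of intervals. For sets, $B\le A$ means that each point of $B$ is below each point of $A$, and $B<A$ is defined in the same way. We write $\mathbf X_n=(X_1,\dots,X_n)$.

The set $\mathcal P$ of Borel probability measures on $\mathbb I$ is compact in the weak topology, and we fix a metric for it. The distribution function of $p\in\mathcal P$ is $F_p$. The measure with density $f$ with respect to $p$ is written $fp$, and $|a|$ is the total mass of a measure $a$. We use three orders on $\mathcal P$.

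- The *stochastic order*: $p\le_{st}q$ if $F_p\ge F_q$.
- The *reversed hazard order*: $p\le_{rh}q$ if
$$F_p(v)F_q(w)\ge F_p(w)F_q(v)\qquad\text{for all } v\le w. \tag{2.1}$$
- The *likelihood ratio order*: $p\le_{lr}q$ if $p(E)q(E')\ge p(E')q(E)$ for all Borel sets $E<E'$.

Each order implies the preceding one. All three are partial orders whose graphs are closed in $\mathcal P^2$, and $p\le_{lr}q$ holds whenever $dq/d(p+q)$ has a non-decreasing version. For $\le_{lr}$, see [6, Theorem 1, Remark 3, Lemma 6]. An *initial interval* is a set $[0,v]$ or $[0,v)$. By taking limits, (2.1) gives $p(D)q(D')\ge p(D')q(D)$ for all initial intervals $D\subseteq D'$.

A family of copulas $(C_d)_{d\ge2}$ is *conditionally i.i.d.* if $\mathbf X_d\sim C_d$ for an infinite exchangeable sequence $(X_i)$. By de Finetti's theorem, the $X_i$ are then i.i.d. given the limit $P$ of their empirical measures. Hence
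$$C_d(\mathbf u)=\int_{\mathcal P}\prod_{i=1}^dF_p(u_i)\,d\Lambda(p),\qquad \int_{\mathcal P}p\,d\Lambda(p)=\lambda ,$$
where the law $\Lambda$ of $P$ is uniquely determined. We call $\Lambda$ the *de Finetti measure* and denote its closed support by $S$.

For non-zero finite measures $a,r$ on $\mathbb I$, put $H(a|r)=\int\log(da/dr)\,da$ if $a\ll r$, and $H(a|r)=\infty$ otherwise. The following facts reduce, by normalization, to those for probability measures in [7, Section 1.4].

- **(H1)** If $|r|\le|a|$, then $H(a|r)\ge0$, with equality only for $r=a$.
- **(H2)** $H$ does not increase when the same measurable map is applied to both measures.
- **(H3)** $H$ is jointly lower semicontinuous under weak convergence.

## 3 Dependence properties

A non-negative function $f$ on a product of totally ordered sets is *MTP2* if
$$f(\mathbf x)f(\mathbf y)\le f(\mathbf x\wedge\mathbf y)f(\mathbf x\vee\mathbf y) \tag{3.1}$$
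for all $\mathbf x,\mathbf y$. This property is preserved by products and by integrating out a variable [14, Section 3].

Let $C$ be a $d$-variate copula and $\mathbf X_d\sim C$. For $n<d$, let $K_n:\mathbb I^n\to\mathcal P$ be the Markov kernel of $X_{n+1}$ given $\mathbf X_n$. We call $K_n$ *increasing* for an order $\preceq$ if there is a Borel set $G_n$ with $\mathbb P(\mathbf X_n\in G_n)=1$ such that $K_n(\mathbf u)\preceq K_n(\mathbf u')$ for all $\mathbf u\le\mathbf u'$ in $G_n$. The copula $C$ is called

- *SI* if $K_1,\dots,K_{d-1}$ are increasing for $\le_{st}$;
- *MK-TP2* if they are increasing for $\le_{rh}$, that is,
$$K_n(\mathbf u,[0,v])\,K_n(\mathbf u',[0,w])\ \ge\ K_n(\mathbf u,[0,w])\,K_n(\mathbf u',[0,v]) \tag{3.2}$$
for $n<d$, $\mathbf u\le\mathbf u'$ in $G_n$ and $v\le w$;
- *TP2* if the function $C$ is MTP2;
- *μ-TP2* if, whenever each axis is divided into finitely many intervals, the array of $\mu_C$-masses of the resulting cells is MTP2;
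- *d-TP2* if it has a density satisfying (3.1) for almost all pairs $(\mathbf x,\mathbf y)$.

SI is also known as conditional increasingness in sequence. For $d=2$, the first two definitions agree with those in [10], since an increasing kernel can be replaced by its right limits along $G_1$. An absolutely continuous μ-TP2 copula is d-TP2, because the dyadic averages of its density converge almost everywhere.

**Lemma 3.1.** *Every μ-TP2 copula is MK-TP2.*

*Proof.* Let $R_k(\mathbf u)$ be the dyadic cell of generation $k$ containing $\mathbf u\in\mathbb I^n$. Let $K_{n,k}(\mathbf u)$ be the law of $X_{n+1}$ given $\mathbf X_n\in R_k(\mathbf u)$. By martingale convergence, these laws are defined and converge weakly to $K_n(\mathbf u)$ on a set $G_n$ of full measure. For $\mathbf u\le\mathbf u'$ in $G_n$ and $v<w$, apply (3.1) to the cells $R_k(\mathbf u)\times(v,w]$ and $R_k(\mathbf u')\times[0,v]$, leaving the other axes undivided. This gives $K_{n,k}(\mathbf u)\le_{rh}K_{n,k}(\mathbf u')$. Now let $k\to\infty$. ∎

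**Remark 3.2.** The cMTP2 property of [11], for $X_{n+1}$ given $\mathbf X_n$, requires $K_n(\mathbf u,[0,v])\,c_n(\mathbf u)$ to be MTP2, where $c_n$ is the density of $\mathbf X_n$. This implies (3.2). Taking $v=1$ shows that it also includes total positivity of $c_n$ as a hypothesis. The same is true of its density-free form [19, Remark 2.2]. Condition (3.2) does not involve $c_n$ and says nothing about incomparable conditioning points.

**Example 3.3** (Dirichlet copulas). For $c>0$, the kernels
$$K_n(\mathbf u)=\frac{c\lambda+\delta_{u_1}+\dots+\delta_{u_n}}{c+n}$$
define a conditionally i.i.d. family [3], and every $C_d$ is SI. With $u_{(1)}\le\dots\le u_{(d)}$ denoting the ordered arguments,
$$C_d(\mathbf u)=\prod_{i=1}^d\frac{cu_{(i)}+i-1}{c+i-1}.$$
Away from ties, $\partial_j\log C_d=c/(cu_j+\#\{i:u_i<u_j\})$. This is non-decreasing in the other coordinates, so every $C_d$ is also TP2. However, $C_2$ is a proper mixture of independence and comonotonicity, and is therefore not MK-TP2 [10, Example 3.5].

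**Example 3.4** (No fixed dimension suffices). For each $d\ge 2$ there is a conditionally i.i.d. family such that $C_d$ is MK-TP2 while $C_2$ is not μ-TP2.

Let $\xi,\xi'$ be independent symmetric signs. Define $\zeta_1,\dots,\zeta_4$ to have sum zero and increments $\eta_j=\zeta_{j+1}-\zeta_j$ given by
$$\eta_1=\xi+\xi',\qquad\eta_2=\xi,\qquad\eta_3=\xi'-\xi/4 .$$
For small $\varepsilon>0$, let $P$ have density $1+\varepsilon\zeta_j$ on the $j$th quarter $I_j$ of $\mathbb I$. If $u_i\in I_{k_i}$, then $K_n(\mathbf u)$ has constant density $1+\varepsilon^2\sum_i\mathbb E[\zeta_{k_i}\zeta_j]+O(\varepsilon^3)$ on $I_j$. Hence, for $j=1,2,3$,
$$R_j(\mathbf u):=\frac{K_n(\mathbf u,I_{j+1})}{K_n(\mathbf u,I_1\cup\dots\cup I_j)}=\frac1j+\frac{\varepsilon^2}{j^2}\sum_{i=1}^n\mathbb E[\zeta_{k_i}\sigma_j]+O(\varepsilon^3),$$
where $\sigma_j=\sum_{l\le j}l\eta_l$. We have $\sigma_1=\xi+\xi'$, $\sigma_2=3\xi+\xi'$ and $\sigma_3=\frac94\xi+4\xi'$, so all nine numbers $\mathbb E[\eta_k\sigma_j]$ are positive. For small $\varepsilon$, each $R_j$ is therefore non-decreasing in $\mathbf u$ for every $n<d$.

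The logarithmic derivative of $v\mapsto K_n(\mathbf u,[0,v])$ is $1/v$ on $I_1$ and $4R_j/(1+(4v-j)R_j)$ on $I_{j+1}$. It is thus non-decreasing in $\mathbf u$, and $C_d$ is MK-TP2.

On the other hand, $C_2$ has density $1+\varepsilon^2\mathbb E[\zeta_j\zeta_k]$ on $I_j\times I_k$. The minor with rows $2,3$ and columns $3,4$ equals $\varepsilon^2\mathbb E[\eta_2\eta_3]+O(\varepsilon^4)$, which is negative because $\mathbb E[\eta_2\eta_3]=-1/4$.

## 4 Conditionally i.i.d. copulas

Let $(C_d)$ be a conditionally i.i.d. family with de Finetti measure $\Lambda$ and support $S$. The symbol $\preceq$ stands for either $\le_{st}$ or $\le_{rh}$. For Borel sets $E\subseteq\mathcal P$ and $A\subseteq\mathbb I^n$, write
$$\mu_E(A)=\mathbb P(P\in E,\ \mathbf X_n\in A)=\int_Er^{\otimes n}(A)\,d\Lambda(r).$$
We call $\Lambda$ *$\preceq$-monotone* if
$$\mu_U(B)\,\mu_L(A)\le\mu_U(A)\,\mu_L(B) \tag{4.1}$$
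for all $n$, all boxes $B\le A$ in $\mathbb I^n$, every closed $\preceq$-upper set $U\subseteq\mathcal P$ and every closed $\preceq$-lower set $L\subseteq\mathcal P$.

**Lemma 4.1.** *If every $K_n$ is increasing for $\preceq$, then $\Lambda$ is $\preceq$-monotone.*

*Proof.* By martingale convergence, $K_j(\mathbf X_j)=\mathbb E[P\mid\mathbf X_j]\to P$ almost surely. Let $V_{n+1},V_{n+2},\dots$ be independent and uniform. For $\mathbf u\in\mathbb I^n$, put $\mathbf X^{\mathbf u}_n=\mathbf u$, and for $j\ge n$ let $X^{\mathbf u}_{j+1}$ be the $V_{j+1}$-quantile of $K_j(\mathbf X_j^{\mathbf u})$.

If $\mathbf u$ is drawn independently from the law of $\mathbf X_n$, this produces a copy of $(X_i)$. By Fubini's theorem there is therefore a set $G$ of full measure with the following property. For $\mathbf u\in G$, almost surely $\mathbf X^{\mathbf u}_j\in G_j$ for all $j\ge n$, and $K_j(\mathbf X_j^{\mathbf u})$ converges to a limit $P^{\mathbf u}$. With $f_E(\mathbf u)=\mathbb P(P^{\mathbf u}\in E)$, we also have
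$$\mu_E(A)=\mathbb E\big[f_E(\mathbf X_n)\mathbf 1_A(\mathbf X_n)\big].$$

Let $\mathbf u\le\mathbf u'$ be in $G$. Since $\preceq$ implies $\le_{st}$, induction gives $\mathbf X_j^{\mathbf u}\le\mathbf X_j^{\mathbf u'}$ and $K_j(\mathbf X_j^{\mathbf u})\preceq K_j(\mathbf X_j^{\mathbf u'})$ for all $j\ge n$, almost surely. The order is closed, so $P^{\mathbf u}\preceq P^{\mathbf u'}$. It follows that $f_U(\mathbf u)f_L(\mathbf u')\le f_U(\mathbf u')f_L(\mathbf u)$. Integrating over $\mathbf u\in B$ and $\mathbf u'\in A$ gives (4.1). ∎

For large $n$, only the support of $\Lambda$ affects the exponential order of the terms in (4.1). This leads to the next lemma, which is proved in Section 6.

**Lemma 4.2.** *Let $\Lambda$ be $\preceq$-monotone, and let $p,q\in S$ have no common atom. Let $a,b$ be measures with $a\le p$ and $b\le q$ setwise, $|a|=|b|>0$, and $a[0,x]\le b[0,x]$ for all $x$. Then there are $p',q'\in S$ with $p'\preceq p$, $q\preceq q'$ and*
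$$H(a|q')+H(b|p')\le H(a|p)+H(b|q). \tag{4.2}$$

We now choose $a$ and $b$ so that (4.2) can only hold with equality. For an ordered pair $(p,q)$ in $\mathcal P$, put $m=p+q$. Let $\alpha:\mathbb I\to\mathbb I$ be the isotonic regression of $dq/dm$ with respect to $m$, and let
$$\rho=q-\alpha m=(1-\alpha)q-\alpha p$$
be the residual. By Lemma 6.1, $\alpha$ is non-decreasing and has the following two properties.

- **(R1)** $\rho[0,x]\ge0$ for all $x$.
- **(R2)** The signed measure $\rho$ vanishes outside an at most countable union of disjoint intervals, called the *blocks* of $(p,q)$. For each block $J$ we have $\rho(J)=0$ and $\rho|_J\ne0$, and $\alpha$ equals the constant $q(J)/m(J)\in(0,1)$ on $J$.

In particular, if there is no block, then $p\le_{lr}q$.

**Proposition 4.3.** *Let $\Lambda$ be $\preceq$-monotone, and let $p,q\in S$ have no common atom. Then there are $p',q'\in S$ with $p'\preceq p$, $q\preceq q'$ and*
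$$(1-\alpha)q'=\alpha p,\qquad \alpha p'=(1-\alpha)q. \tag{4.3}$$

*Proof.* Put $a=\alpha p$ and $b=(1-\alpha)q$. Then $b-a=\rho$, so $|a|=|b|$. If this mass is zero, take $p'=p$ and $q'=q$. Otherwise (R1) allows us to take $p',q'$ from Lemma 4.2.

By (R2), $\alpha$ has the same distribution under $a$ and under $b$. In particular, $0<\alpha<1$ almost everywhere for both measures, and
$$H(a|p)=\int\log\alpha\,da=\int\log\alpha\,db,\qquad H(b|q)=\int\log(1-\alpha)\,db=\int\log(1-\alpha)\,da .$$
These numbers are finite because $t\log t$ is bounded on $\mathbb I$. Subtracting them from both sides of (4.2) gives
$$H\big(a\,\big|\,(1-\alpha)q'\big)+H\big(b\,\big|\,\alpha p'\big)\le0 .$$
Since $\alpha$ is non-decreasing, $q\le_{st}q'$ and $p'\le_{st}p$, we have
$$|(1-\alpha)q'|\le|(1-\alpha)q|=|a|,\qquad|\alpha p'|\le|\alpha p|=|b| .$$
By (H1) both entropies vanish, and (4.3) follows. ∎

Let $E$ be a Borel set containing every block that it meets. Then (4.3) and (R2) give
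$$p'(E)=p(E)\ \text{ if }\alpha>0\text{ on }E,\qquad q'(E)=q(E)\ \text{ if }\alpha<1\text{ on }E. \tag{4.4}$$
So $p'$ differs from $p$ inside each block, but their distribution functions touch at its ends. The stochastic order allows such touching. The reversed hazard order allows it only in degenerate cases, which is the basis of the next lemma.

**Lemma 4.4.** *If $\Lambda$ is $\le_{rh}$-monotone, then $S$ is totally ordered by $\le_{lr}$.*

*Proof.* The $\Lambda\otimes\Lambda$-average of $p\otimes q$ is $\lambda\otimes\lambda$, which gives no mass to the diagonal. Hence almost every pair $(p,q)$ has no common atom, and such pairs are dense in $S\times S$. As $\le_{lr}$ is closed, it suffices to compare $p,q\in S$ without a common atom.

*Step 1: if $q\le_{st}p$, then $q\le_{rh}p$.* Apply Lemma 4.2 with $a=p$ and $b=q$. The right side of (4.2) is zero, so $q'=p$ by (H1). Since $q\le_{rh}q'$, the claim follows. It also holds with $p$ and $q$ interchanged.

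*Step 2: there is no $m$-mass to the left of a block.* Let $J$ be a block, let $c$ be the value of $\alpha$ on $J$, and let $D$ be the initial interval of all points to the left of $J$. Suppose that $m(D)>0$. Since $\rho(D)=0$,
$$p(D)=\int_D(1-\alpha)\,dm\ge(1-c)\,m(D)>0 .$$
Take $p'$ from Proposition 4.3. Outside $D$ we have $\alpha\ge c>0$, so (4.4) gives $p'(D)=p(D)$. For $x\notin D$, the relation $p'\le_{rh}p$ gives
$$p'(D)F_p(x)\ge F_{p'}(x)\,p(D),$$
and thus $F_p(x)\ge F_{p'}(x)$. The opposite inequality holds because $p'\le_{st}p$. Hence $p'$ and $p$ coincide outside $D$. By (4.3), $\alpha p=(1-\alpha)q$ on $J$, which contradicts $\rho|_J\ne0$.

*Step 3: conclusion.* Suppose that $p$ and $q$ are not comparable for $\le_{lr}$. Then both $(p,q)$ and $(q,p)$ have a block. By Step 2 each has exactly one, say $J$ and $J^*$. Let $D$ and $D^*$ be the smallest initial intervals containing them. These differ from $J$ and $J^*$ by $m$-null sets. By symmetry we may assume $D\subseteq D^*$.

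Let $\alpha^*$ be the regression function of $(q,p)$. Both $\alpha$ and $\alpha^*$ have mean $1/2$ under $m/2$. We claim that $\alpha^*=1/2$ almost everywhere. This is clear if $D^*$ has full $m$-measure, since $\alpha^*$ is constant on $J^*$. Otherwise,
$$\alpha+\alpha^*=\frac{dq}{dm}+\frac{dp}{dm}=1\qquad m\text{-a.e. outside }D^* .$$
Both functions are non-decreasing, so both are almost everywhere constant there, and the constants are their essential suprema. Each constant is at least $1/2$ and their sum is $1$. Thus $\alpha^*$ has essential supremum $1/2$, and the claim follows.

Now (R1) for $(q,p)$ reads $F_p\ge F_q$. By Step 1, $p\le_{rh}q$. For $x\in J$, comparing $[0,x]$ with $D$ gives $F_p(x)q(J)\ge p(J)F_q(x)$. Therefore
$$\rho[0,x]=\frac{p(J)F_q(x)-q(J)F_p(x)}{m(J)}\le0 .$$
Together with (R1), this yields $\rho|_J=0$, a contradiction. ∎

These lemmas give the main result.

**Theorem 4.5.** *For every conditionally i.i.d. family $(C_d)_{d\ge2}$, the following are equivalent.*

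*(a) Every $C_d$ is MK-TP2.*

*(b) Every $C_d$ is μ-TP2.*

*(c) The support of the de Finetti measure is totally ordered by $\le_{lr}$.*

*(d) There is a bivariate μ-TP2 copula, with Markov kernel $K$, such that for every $d$*
$$C_d(\mathbf u)=\int_0^1\prod_{i=1}^dK(t,[0,u_i])\,dt . \tag{4.5}$$

*Proof.* Lemmas 4.1 and 4.4 give (a) ⇒ (c), and Lemma 3.1 gives (b) ⇒ (a).

Assume (c). The mean $e(p)=\int x\,dp(x)$ is continuous and strictly increasing on the compact chain $S$. It is therefore an order-preserving homeomorphism onto $e(S)$. For $t\in(0,1)$, let $P_t\in S$ be the element whose mean is the $t$-quantile of $e(P)$. Then $t\mapsto P_t$ is non-decreasing for $\le_{lr}$ and maps $\lambda$ to $\Lambda$. Since $\int_0^1P_t\,dt=\lambda$, the map $K(t)=P_t$ is the kernel of a copula, and (4.5) holds. Integrating the inequality defining $\le_{lr}$ over two intervals of values of $t$ shows that this copula is μ-TP2. This proves (d).

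Assume (d). By [6, Theorem 13], a bivariate μ-TP2 copula has a version of its kernel that is non-decreasing for $\le_{lr}$ on $(0,1)$. Divide the $i$th axis into intervals $I_{i,1}<I_{i,2}<\cdots$. Then
$$(t,j_1,\dots,j_d)\mapsto\prod_{i=1}^d K(t,I_{i,j_i})$$
is a product of MTP2 functions. Integrating out $t$ gives (b). ∎

The last argument, applied to $K(t,[0,u_i])$, also shows that (4.5) is TP2. For conditionally i.i.d. families, with each property required in all dimensions, Figure 1 therefore becomes
$$\mu\text{-TP2}\ \Longleftrightarrow\ \text{MK-TP2}\ \Longrightarrow\ \text{SI and TP2}.$$
By Example 3.3, the remaining arrow cannot be reversed.

A bivariate MK-TP2 copula may have singular mass off the diagonal, as certain Marshall–Olkin copulas do [10]. This cannot happen in the situation of Theorem 4.5.

**Corollary 4.6.** *Suppose that every $C_d$ is MK-TP2. Then $P$ is almost surely either a point mass or absolutely continuous. In particular, if $\mathbb P(X_1=X_2)=0$, then every $C_d$ is absolutely continuous and d-TP2.*

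*Proof.* The map $t\mapsto P_t$ constructed above has at most countably many discontinuities. Let $t$ be a continuity point, and suppose that $P_t(N)>0$ for a Borel set $N$ with $\lambda(N)=0$. Choose $x$ in the support of $P_t|_N$. Almost every $s$ satisfies $P_s(N)=0$. For such $s>t$ and for $y<x$, the relation $P_t\le_{lr}P_s$ gives
$$P_t(N\cap(y,1])\,P_s[0,y]\le P_t[0,y]\,P_s(N\cap(y,1])=0 .$$
The first factor is positive, so $P_s$ is carried by $[x,1]$. Letting $s\downarrow t$ shows that $P_t$ is carried by $[x,1]$. The same argument with $s<t$ shows that it is carried by $[0,x]$. Hence $P_t=\delta_x$. If there are no ties, then $P$ is almost surely absolutely continuous, and so is each $\mu_{C_d}=\mathbb E[P^{\otimes d}]$. ∎

The next consequence concerns exchangeable copulas that need not extend to an infinite sequence.

**Corollary 4.7.** *For all $k\ge2$ and $\varepsilon>0$ there is $d_0$ with the following property. If $C$ is an exchangeable MK-TP2 copula of dimension $d\ge d_0$, then its $k$-variate margin is within uniform distance $\varepsilon$ of a copula as in Theorem 4.5(d).*

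*Proof.* Otherwise there is a sequence of counterexamples with $d\to\infty$. Put $N=\lfloor d/2\rfloor$ and $\hat P=K_N(\mathbf X_N)$. Let $E_1$ and $E_2$ be the empirical measures of the first $N$ and the next $N$ coordinates. Exchangeability gives $\hat P=\mathbb E[E_2\mid\mathbf X_N]$. For continuous $f$ with $|f|\le1$ it follows that
$$\mathbb E\Big(\int f\,d(\hat P-E_1)\Big)^2\le\mathbb E\Big(\int f\,d(E_2-E_1)\Big)^2\le\frac4N .$$
Pass to a subsequence along which the law of $\hat P$ converges to some $\Lambda$. Given $E_1$, the vector $\mathbf X_n$ is a sample without replacement, so its conditional law is within total variation distance $n^2/N$ of $E_1^{\otimes n}$. Hence, for each $n$, the pair $(\hat P,\mathbf X_n)$ converges in law to the pair $(P,\mathbf X_n)$ of a conditionally i.i.d. family with de Finetti measure $\Lambda$.

Let $B\le A$ be boxes of positive limiting mass. Their boundaries are null sets because the margins are uniform. So the laws of $\hat P$ given $\mathbf X_n\in B$ and given $\mathbf X_n\in A$ converge to the corresponding laws of $P$. The construction in Lemma 4.1, stopped at time $N$, couples the two laws of $\hat P$ on the compact set $\{(r,r'):r\le_{rh}r'\}$. A subsequential limit couples the two laws of $P$ on the same set. This gives (4.1), which is trivial for boxes of mass zero.

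By Lemma 4.4, the limiting family satisfies (c), and hence (d). Weak convergence of copulas is uniform, so we have a contradiction. ∎

Uniform margins are not essential. With the orders defined in the same way on $\mathbb R$, we obtain a statement that also covers discrete observations.

**Corollary 4.8.** *An infinite exchangeable sequence $(Y_i)$ of real random variables has all its kernels $K_n$ increasing for $\le_{rh}$ if and only if its law is $\int_0^1Q_t^{\otimes\infty}dt$ for a family $(Q_t)$ that is non-decreasing for $\le_{lr}$.*

*Proof.* The proofs of Lemma 3.1 and of (d) ⇒ (b) give sufficiency. For necessity, let $F$ be the distribution function of $Y_1$. With independent uniform variables $V_i$, put
$$X_i=(1-V_i)F(Y_i-)+V_iF(Y_i).$$
Then $(X_i)$ is exchangeable with uniform margins, and $Y_i=F^{-1}(X_i)$ almost surely.

The conditional distribution function of $X_{n+1}$ given $\mathbf X_n$ arises from that of $Y_{n+1}$ given $\mathbf Y_n$ by a fixed monotone change of argument and linear interpolation across the jumps of $F$. This preserves (2.1): each new determinant is a non-negative combination of old determinants for nested initial intervals. So Theorem 4.5 applies to $(X_i)$. Let $Q_t$ be the image of $P_t$ under the non-decreasing map $F^{-1}$, which preserves $\le_{lr}$. ∎

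## 5 Extreme value copulas

A copula $C$ is an *extreme value copula* (EVC) if $C(\mathbf u)=C(u_1^{1/n},\dots,u_d^{1/n})^n$ for all $n$. The Gumbel copulas are
$$C_d(\mathbf u)=\exp\Big(-\Big(\sum_{i=1}^d(-\log u_i)^\theta\Big)^{1/\theta}\Big),\qquad\theta\in[1,\infty], \tag{5.1}$$
where $\theta=1$ gives independence and $\theta=\infty$ is read as comonotonicity. Many bivariate EVCs outside this family are MK-TP2 [10].

**Theorem 5.1.** *Let $(C_d)_{d\ge2}$ be a conditionally i.i.d. family of EVCs. Then every $C_d$ is MK-TP2 if and only if (5.1) holds for some $\theta\in[1,\infty]$ and all $d$.*

*Proof.* We identify elements of $\mathcal P$ with their distribution functions. Let $F,F_1,F_2,\dots$ be independent with law $\Lambda$. The extreme value property and uniqueness of the de Finetti measure give
$$F\overset{d}{=}\Big(u\mapsto\prod_{j=1}^nF_j(u^{1/n})\Big). \tag{5.2}$$
The operation on the right is weakly continuous, so it maps $S^n$ into $S$. Assume that every $C_d$ is MK-TP2. By Theorem 4.5,
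$$\text{any two products of $n$ elements of $S$ are pointwise ordered.} \tag{5.3}$$

Let $\ell(F)$ be the left endpoint of the support of $F$, and put $\phi(u)=\mathbb P(\ell(F)\le u)$. Then $\phi(u)\ge\mathbb EF(u)=u$, and (5.2) gives $\phi(u)=\phi(u^{1/n})^n$. Since $\phi$ is monotone, $\phi(u)=u^\beta$ on $(0,1)$ for some $\beta\in[0,1]$.

*Case $\beta>0$.* Let $p,q\in S$ and $\max\{\ell(p),\ell(q)\}<y<1$. Choose $r\in S$ with $\ell(r)$ strictly between this maximum and $y$. The product $F_rF_p^{n-1}$ vanishes at a point where $F_q^n$ is positive. By (5.3), $F_rF_p^{n-1}\le F_q^n$ everywhere. Evaluating at $y$, taking $n$th roots and letting $n\to\infty$ gives $F_p(y)\le F_q(y)$. By symmetry, equality holds.

Thus $F(y)$ is constant on the event $\{\ell(F)<y\}$, and $\mathbb EF(y)=y$ shows that the constant is $y^{1-\beta}$. So $P$ almost surely has an atom at $\ell(P)\in(0,1)$. By Corollary 4.6 it is a point mass, and the family is comonotone.

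*Case $\beta=0$.* Let $\mathcal H$ be the set of functions $-\log F_p$ on $(0,1)$ with $p\in S$ and $\ell(p)=0$. These functions are finite, and $-\log F\in\mathcal H$ almost surely. If $\mathcal H$ has only one element, we have independence. Otherwise choose $h_0,h_1\in\mathcal H$ such that $\varphi=h_1-h_0\ge0$ and $\varphi(u_0)>0$ for some $u_0$.

Let $h\in\mathcal H$, and let $i>0$ and $j$ be integers. The function $i(h-h_0)-j\varphi$ is a difference of two sums of equally many elements of $\mathcal H$. By (5.3) it does not change sign. Letting $j/i$ approach $w=(h-h_0)(u_0)/\varphi(u_0)$ from both sides shows that $h=h_0+w\varphi$. Hence
$$-\log F=h_0+W\varphi$$
for a non-degenerate random variable $W$ that is bounded below. After adding a multiple of $\varphi$ to $h_0$, we may assume that $W$ has essential infimum $0$. The new $h_0$ is a pointwise limit of elements of $\mathcal H$, so it is non-negative and non-increasing.

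Comparing essential infima of the negative logarithms in (5.2) gives $h_0(u)=nh_0(u^{1/n})$. So $h_0(u)=-\gamma\log u$ with $\gamma\ge0$, and
$$W\varphi(u)\overset d=(W_1+\dots+W_n)\,\varphi(u^{1/n})$$
for independent copies $W_j$ of $W$. Thus $W$ is strictly stable, non-negative and non-degenerate. Its Laplace transform is therefore $\exp(-cs^{1/\theta})$ for some $c>0$ and $\theta\in(1,\infty)$ [9, Sections VI.1 and XIII.6], and $\varphi(u)=n^\theta\varphi(u^{1/n})$. As $W$ is unbounded, $\varphi$ is non-increasing. After rescaling $W$, we obtain
$$F(e^{-t})=\exp(-\gamma t-Wt^\theta),\qquad t>0.$$

For values $w'>w>0$ of $W$, the likelihood ratio at $u=e^{-t}$ is
$$\frac{\gamma+w'\theta t^{\theta-1}}{\gamma+w\theta t^{\theta-1}}\,e^{-(w'-w)t^\theta}. \tag{5.4}$$
By Theorem 4.5(c), it must be non-increasing in $t$. If $\gamma>0$, it tends to $1$ as $t\downarrow0$ and exceeds $1$ for small $t$, which is impossible. Hence $\gamma=0$. Uniform margins then give (5.1).

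Conversely, for $1<\theta<\infty$ the family (5.1) has this representation with $\gamma=0$. Then (5.4) is decreasing in $t$, so Theorem 4.5(c) holds. For $\theta\in\{1,\infty\}$, condition (c) is immediate. ∎

Every bivariate EVC is SI [12]. Proposition 4.3, used with the order $\le_{st}$, shows that two standard families lose even this property. Let $Z,Z_1,Z_2,\dots$ be i.i.d. and non-degenerate with $\mathbb Ee^Z=1$, and put
$$C_d(\mathbf u)=\exp\Big(-\mathbb E\max_{i\le d}\,(-\log u_i)e^{Z_i}\Big). \tag{5.5}$$
A normal $Z$ gives the exchangeable Hüsler–Reiss copulas, and a Weibull $e^Z$ gives the Galambos copulas.

**Proposition 5.2.** *For each fixed law of $Z$ of either type, the copula (5.5) is not SI for all sufficiently large $d$.*

*Proof.* Put $T(z)=\mathbb P(Z>z)$ and use the coordinate $x=-\log(-\log u)$. Let $(\Gamma_k)$ be a unit rate Poisson process on $(0,\infty)$. Its Laplace functional shows that (5.5) is conditionally i.i.d. with random distribution function
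$$F(x)=\prod_k\big(1-T(x+\log\Gamma_k)\big).$$
The series $\sum_kT(x+\log\Gamma_k)$ has mean $e^{-x}$, so almost surely $F>0$ on $\mathbb R$.

In both cases $T$ is entire, and there are $c,y_0>0$ with $|T(x+iy)|\le c\,T(x-1)$ for all real $x$ and $|y|<y_0$. For a normal law with variance $\sigma^2$, this follows from $|T(x+iy)|\le e^{y^2/(2\sigma^2)}T(x)$. For $T(z)=\exp(-be^{\delta z})$, it holds when $\cos(\delta y)\ge e^{-\delta}$. Hence $F$ is holomorphic on this strip, and
$$|F(x+iy)|\le\exp\Big(c\sum_kT(x-1+\log\Gamma_k)\Big)\le F(x-1)^{-c}.$$
In particular, $P$ is almost surely equivalent to $\lambda$. Any element of $S$ that is equivalent to $\lambda$ has a distribution function that is a pointwise limit of such products. By the bound and Montel's theorem, this function is analytic in $x$.

The family (5.5) is not of the form (5.1). Indeed, $\mathbb E\max_{i\le d}e^{Z_i}$ exceeds $1$ and is at most $(d\,\mathbb Ee^{kZ})^{1/k}$ for every $k\ge1$, so it cannot equal $d^{1/\theta}$ for all $d$. By Theorems 4.5 and 5.1, there are $p,q\in S$ that are not comparable for $\le_{lr}$. Incomparability is an open condition, so we may take both equivalent to $\lambda$. Label them so that $q\not\le_{st}p$.

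Suppose that every $C_d$ is SI, and take $q'$ from Lemma 4.1 and Proposition 4.3. By (R2), $0<\alpha<1$ almost everywhere. So (4.3) and (4.4) show that $q'$ has density $\alpha/(1-\alpha)$ with respect to $p$ and is equivalent to $\lambda$. The pair $(p,q)$ has a block, and on that interval $q'$ is proportional to $p$. Analyticity gives $q'=p$, which contradicts $q\le_{st}q'$.

Hence some $C_d$ is not SI. By the definition of SI, the same holds in all higher dimensions. ∎

The exchangeable Hüsler–Reiss model satisfies extremal total positivity (EMTP2) in every dimension, by the Laplacian criterion in [20]. That property concerns threshold exceedances. Proposition 5.2 shows that it does not imply even SI for the associated max-stable law.

## 6 Supplementary material

We first record the classical convex minorant construction of isotonic regression [1], in a form that allows arbitrary measures.

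**Lemma 6.1.** *For $p,q\in\mathcal P$ and $m=p+q$, there is a non-decreasing $\alpha:\mathbb I\to\mathbb I$ such that $\rho=q-\alpha m$ satisfies (R1) and (R2).*

*Proof.* Let $g=dq/dm$, with values in $\mathbb I$. The quantile function $Q(s)=\min\{x:m[0,x]\ge s\}$ maps Lebesgue measure on $(0,2)$ to $m$. Put $\Psi(s)=\int_0^sg(Q(t))\,dt$, and let $\Psi_0$ be the greatest convex minorant of $\Psi$ on $[0,2]$.

The two functions agree at $0$ and $2$, and $\Psi_0$ has slopes in $\mathbb I$. On each component of the open set $O=\{\Psi>\Psi_0\}$, the function $\Psi_0$ is affine. Outside $O$ we have $\Psi_0'=\Psi'$ almost everywhere.

On an interval where $Q$ is constant, $\Psi-\Psi_0$ is concave and non-negative. It is therefore either identically zero or positive throughout the interior. In both cases $\Psi_0$ is affine there. Define $\alpha(x)$ as the right derivative of $\Psi_0$ at $m[0,x)$, with $\alpha(x)=1$ if $m[0,x)=2$. Then $\alpha$ is non-decreasing and $\Psi_0'=\alpha\circ Q$ almost everywhere. Hence
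$$\rho[0,x]=(\Psi-\Psi_0)(m[0,x])\ge0,$$
which is (R1).

For each component $O'$ of $O$, let $J$ be the convex hull of $Q(O')$. By the previous paragraph, $Q$ is not constant in any neighbourhood of an endpoint of $O'$ lying in $(0,2)$. So the intervals $J$ are disjoint, and $Q^{-1}(J)$ equals $O'$ up to endpoints. It follows that $\rho$ vanishes outside their union, that $\rho(J)=0$ and $\rho|_J\ne0$, and that $\alpha$ equals the constant $q(J)/m(J)$ on $J$. This constant cannot be $0$ or $1$, since either value would give $\rho|_J=0$. ∎

*Proof of Lemma 4.2.* Put $\kappa=|a|=|b|$ and fix $\varepsilon\in(0,\kappa)$.

*Step 1: ordered boxes.* Divide $\mathbb I$ into finitely many intervals $I$ of length at most $\varepsilon$, with cut points in $(0,1)$ that are not atoms of $p+q$, such that
$$\min\{p(I),q(I)\}<\varepsilon\qquad\text{for every cell } I. \tag{6.1}$$
Every sufficiently fine partition satisfies (6.1), since otherwise compactness would produce a common atom.

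Let $Q_a,Q_b$ be the quantile functions of $a,b$ on $(0,\kappa)$. By assumption, $Q_b\le Q_a$. For cells $I,J$ put
$$\gamma_{IJ}=\lambda\{s\in(0,\kappa-\varepsilon):Q_b(s)\in I,\ Q_a(s+\varepsilon)\in J\}.$$
If $Q_b(s)$ and $Q_a(s+\varepsilon)$ were in the same cell, both quantile functions would map $[s,s+\varepsilon]$ into it. That cell would have mass at least $\varepsilon$ under both $a\le p$ and $b\le q$, contradicting (6.1). Hence $\gamma_{IJ}>0$ only if $I<J$.

Let $b_\varepsilon$ be the image of Lebesgue measure on $(0,\kappa-\varepsilon)$ under $Q_b$. Let $a_\varepsilon$ be the image of Lebesgue measure on $(\varepsilon,\kappa)$ under $Q_a$. Then $a_\varepsilon\le a$ and $b_\varepsilon\le b$ both have mass $\kappa-\varepsilon$, and
$$\sum_J\gamma_{IJ}=b_\varepsilon(I),\qquad\sum_I\gamma_{IJ}=a_\varepsilon(J).$$
For large $N$, put $n_{IJ}=\lfloor N\gamma_{IJ}\rfloor$ and $n=\sum n_{IJ}$. Listing the pairs $(I,J)$ in a fixed order, define
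$$B_N=\prod_{I,J}I^{\,n_{IJ}},\qquad A_N=\prod_{I,J}J^{\,n_{IJ}}.$$
These are boxes in $\mathbb I^n$ with $B_N\le A_N$.

*Step 2: the limit $N\to\infty$.* Let $U$ be the set of all $r\in\mathcal P$ lying $\preceq$-above some point of the closed $\varepsilon$-ball around $q$. Let $L$ be the set of all $r$ lying $\preceq$-below some point of the closed $\varepsilon$-ball around $p$. Then $U$ is a closed upper set and a neighbourhood of $q$, and $L$ is a closed lower set and a neighbourhood of $p$.

For a finite measure $\nu$ and $r\in\mathcal P$, write
$$\Phi(\nu,r)=\sum_I\nu(I)\log r(I)\in[-\infty,0],$$
with $0\log0=0$. There are numbers $\delta_N\to0$ with $(1-\delta_N)N\gamma_{IJ}\le n_{IJ}\le N\gamma_{IJ}$ for all $I,J$. Therefore, for every $r\in\mathcal P$,
$$e^{N\Phi(b_\varepsilon,r)}\le r^{\otimes n}(B_N)\le e^{(1-\delta_N)N\Phi(b_\varepsilon,r)},$$
and the same holds for $A_N$ and $a_\varepsilon$.

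By the choice of cut points, $\Phi(b_\varepsilon,\cdot)$ is finite and continuous at $q$. Every neighbourhood of $q$ has positive $\Lambda$-mass. Hence
$$\liminf_N\tfrac1N\log\mu_U(B_N)\ge\Phi(b_\varepsilon,q),\qquad\limsup_N\tfrac1N\log\mu_U(A_N)\le\sup_{r\in U\cap S}\Phi(a_\varepsilon,r).$$
The corresponding bounds hold for $\mu_L(A_N)$ and $\mu_L(B_N)$. Inserting all four into (4.1), we find $q_\varepsilon\in U\cap S$ and $p_\varepsilon\in L\cap S$ with
$$\Phi(b_\varepsilon,q)+\Phi(a_\varepsilon,p)\le\Phi(a_\varepsilon,q_\varepsilon)+\Phi(b_\varepsilon,p_\varepsilon)+\varepsilon .$$
Let a bar denote the image of a measure under the map sending each cell to its midpoint. Since $H(\bar\nu|\bar r)=\sum_I\nu(I)\log\nu(I)-\Phi(\nu,r)$, the last inequality and (H2) give
$$H(\bar a_\varepsilon|\bar q_\varepsilon)+H(\bar b_\varepsilon|\bar p_\varepsilon)\le H(a_\varepsilon|p)+H(b_\varepsilon|q)+\varepsilon . \tag{6.2}$$

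*Step 3: the limit $\varepsilon\to0$.* By compactness of $S$, we have $p_\varepsilon\to p'\in S$ and $q_\varepsilon\to q'\in S$ along a sequence $\varepsilon\to0$. The order is closed, so $p'\preceq p$ and $q\preceq q'$. The mesh of the partition tends to zero, so $\bar a_\varepsilon,\bar b_\varepsilon,\bar p_\varepsilon,\bar q_\varepsilon$ converge weakly to $a,b,p',q'$.

The densities $da_\varepsilon/dp$ take values in $\mathbb I$ and converge to $da/dp$ in $L^1(p)$. Thus $H(a_\varepsilon|p)\to H(a|p)$, and likewise $H(b_\varepsilon|q)\to H(b|q)$. Applying (H3) to the left side of (6.2) gives (4.2). ∎
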